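# Ties in the Baseline Set the Price of Conservative Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conservative interleaving bandit, an agent learns the best basis of a matroid with $L$ items and rank $K$. In every action, all but an $\alpha$ fraction of the items must be matched to baseline items that are no better. Katariya, Kveton, Wen and Potluru asked what this constraint costs. We show that the answer depends on how closely the baseline means crowd together. For $n\ge L\ge4K$ and any baseline means in $[1/3,2/3]$, with empirical distribution $\mu$, the $n$-step minimax regret on the worst matroid is
$$\sqrt{KLn}+\inf_p\Big\{Kn\,W_1(\mu,p)+\frac L\alpha\|p\|_\infty\Big\}$$
up to logarithmic factors. Here $W_1$ is the earth mover's distance and $p$ ranges over probability densities. One efficient algorithm attains this rate without knowing the baseline means. We also prove a dichotomy for every fixed matroid: the ratio of conservative to unconstrained minimax regret either tends to $1$ or grows as $\sqrt{\log n}$, and a count of ties decides which. For distinct baseline means the ratio tends to $1$ even at $\alpha=1/K$, whereas the original interleaving algorithm can lose a factor of order $\sqrt K$.

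## 1 Introduction

A recommender system that tests new items risks showing a visitor a poor list. Katariya et al. [7] proposed to limit this risk in every step. The $K$ displayed items must be matched to those of a production baseline so that at most $m=\alpha K$ of them are worse than their partners. Their algorithm I-UCB handles $m=1$ by inserting one exploratory item at a time into a trusted list. Its gap-free regret bound is $O(K\sqrt{KLn\log n})$, which is $K$ times the bound for unconstrained learning. They interpret the extra factor as the price of conservatism and leave lower bounds open. Takemura [11] later obtained minimax optimal regret, up to logarithms, in a contextual version of the problem.

A worst-case guarantee has to cover the least favorable baseline, but an operator has one particular baseline. Suppose that it shows one movie from each of three genres, with means $0.7$, $0.5$ and $0.3$. Each genre has a challenger that is known to be within $0.1$ of the incumbent. With $m=1$, it appears that the challengers must be tested one at a time. In fact all three can be shown together. At worst their means are $0.6$, $0.4$ and $0.2$, and the first two can be matched to $0.5$ and $0.3$. Experiments compete for the tolerance only when they take place at the same level of quality.

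We therefore ask: *what is the price of conservatism for a given baseline?* We make four contributions. First, we prove a lower bound for each vector of baseline means, in terms of the cost of transporting these means to a bounded density. Second, we match it up to logarithms with an algorithm that works on every matroid and for every $m$. Third, we show that I-UCB can be forced to pay the worst-case rate whatever the baseline means are. Finally, we determine exactly which matroids and baselines make conservatism asymptotically free, including the leading constant.

## 2 Setting

Section 2.1 reviews matroid semi-bandits, Section 2.2 states the constraint, and Section 2.3 defines the quantity that governs the regret.

### 2.1 Matroid Semi-Bandits

Let $M$ be a loopless matroid on a set $E$ of $L$ items, with rank function $r$ and rank $K$. Weight vectors $w_1,\dots,w_n$ are drawn i.i.d. from a distribution $P$ on $[0,1]^E$ with mean $\bar w$. At time $t$ the agent plays a basis $A_t$ and observes $w_t(e)$ for $e\in A_t$. As in [7], a policy may also see one free sample of all weights before it starts. We write $v(A)=\sum_{e\in A}v(e)$ and
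$$\Delta(A)=\max_{B\text{ basis}}\bar w(B)-\bar w(A),\qquad R(n)=\mathbb E\sum_{t=1}^n\Delta(A_t).$$

For a spanning set $S$, the greedy algorithm $\mathrm{MaxBasis}(S,v)$ scans $S$ by decreasing $v$, breaking ties by one fixed order on $E$. It keeps each item that is not spanned by its predecessors. Its output $A$ has maximum weight among the bases in $S$, and $|A\cap\{v\ge\tau\}|=r(S\cap\{v\ge\tau\})$ for all $\tau$ [4]. With $E_\tau=\{e:\bar w(e)\ge\tau\}$, it follows that every basis $A$ satisfies
$$\Delta(A)=\int_0^1\big(r(E_\tau)-|A\cap E_\tau|\big)\,d\tau. \tag{1}$$
The integrand is a nonnegative integer.

**Lemma 1 (Brualdi [3]).** *For any bases $A$ and $D$, there is a bijection $\sigma:A\setminus D\to D\setminus A$ such that $A-a+\sigma(a)$ is a basis for every $a\in A\setminus D$.*

### 2.2 The Conservative Constraint

The baseline is a known basis $B_0$. Let $b$ be the restriction of $\bar w$ to $B_0$, and let $N=E\setminus B_0$. Let $\gamma$ be the least distance between two distinct numbers in $\{0,1\}\cup b(B_0)$. The number of violations of an action is
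$$V(A)=\min_{\rho}\big|\{e\in A:\bar w(e)<\bar w(\rho(e))\}\big|,$$
where $\rho$ ranges over bijections $A\to B_0$. Constraint (1) of [7] is $V(A_t)\le m$, where $m=\alpha K\in\{1,\dots,K\}$. It can be checked one threshold at a time.

**Lemma 2.** *$V(A)=\max_\tau\big(|B_0\cap E_\tau|-|A\cap E_\tau|\big)$. If $V(A)>0$, the maximum is attained at a baseline mean.*

An *instance* for $(M,B_0,b)$ is a distribution with independent coordinates and baseline means $b$. A policy is *$\delta$-conservative* if, on every instance, $V(A_t)\le m$ for all $t\le n$ with probability at least $1-\delta$.

Let $R^*_m(n)$ be the minimax regret over these instances among $(1/n)$-conservative policies, which may know $b$. The failure probability in [7] is also of order $1/n$. The constraint is vacuous for $m=K$, so $R^*_K(n)$ is the unconstrained minimax regret.

### 2.3 The Transport Cost of a Baseline

Let $\mu_b$ put mass $1/K$ on $b(a)$ for each $a\in B_0$. Define
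$$\Psi(b)=\inf_p\Big\{Kn\,W_1(\mu_b,p)+\frac L\alpha\|p\|_\infty\Big\}, \tag{2}$$
where $p$ ranges over probability densities on $\mathbb R$. This is small when the baseline means can be spread to a low density by moving them only a little. Our proofs use the dual quantity
$$\Phi(s)=\sup\Big\{\sum_{a\in B_0}h(b(a)):\ h:\mathbb R\to[0,\infty)\text{ is 1-Lipschitz},\ \int h\le s\Big\}.$$

**Lemma 3.** *$\Phi$ is concave and nondecreasing, $0\le\Phi(s)\le K\sqrt s$, and $\Psi(b)=n\,\Phi\big(L/(mn)\big)$.*

## 3 Algorithm

Our algorithm, *Packing UCB* (P-UCB), explores a set of items whose confidence intervals cover no point more than $m$ times. This set can have $K$ items even when $m=1$.

Let $\beta=\log(2Ln^2)$. If item $e$ was played $j\ge1$ times before time $t$, with average weight $\hat w$, let
$$I_t(e)=[\ell_t(e),u_t(e)]=\Big[\hat w-\sqrt{\beta/(2j)},\ \hat w+\sqrt{\beta/(2j)}\Big]\cap[0,1].$$
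If $j=0$, let $I_t(e)=[0,1]$. The *width* of $e$ is $d_t(e)=u_t(e)-\ell_t(e)$.

> **Algorithm 1: P-UCB.** For $t=1,\dots,n$:
>
> 1. Set $D_t=\mathrm{MaxBasis}(E,u_t)$ and $X_t=Y_t=\emptyset$.
> 2. Scan the items $e\in D_t\setminus B_0$ by nonincreasing width. If every point of $I_t(e)$ lies in fewer than $m$ of the intervals $I_t(x)$, $x\in X_t$, add $e$ to $X_t$. Otherwise add $e$ to $Y_t$.
> 3. Set $v_t=\ell_t$ on $Y_t$ and $v_t=u_t$ elsewhere. Play $A_t=\mathrm{MaxBasis}(B_0\cup D_t,v_t)$.

Each step has three stages. The first computes the optimistic basis, as in [8]. The second packs the intervals of its new items, widest first. Prioritizing by width follows Takemura [11], and the limit on overlap is the new ingredient. The third treats the rejected items pessimistically and the baseline items optimistically, as I-UCB2 does [7].

A step takes two greedy calls and $O(K^2)$ time for the packing. The algorithm does not need $b$ and never constructs an exchange bijection.

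## 4 Analysis

Section 4.1 analyzes P-UCB, Section 4.2 gives lower bounds, and Section 4.3 treats a fixed matroid. We discuss the results in Section 4.4. Each statement is followed by its main idea, and the complete proofs are in the Appendix. The letters $c$ and $C$ denote positive universal constants.

### 4.1 Upper Bound

These two theorems hold for every matroid and every $P$, including distributions with dependent coordinates.

**Theorem 1.** *With probability at least $1-1/n$, P-UCB satisfies $V(A_t)\le m$ for all $t\le n$.*

*Main idea.* An explored item can cause a deficit at threshold $\tau$ only if its interval contains $\tau$.

**Theorem 2 (Regret of P-UCB).**
$$R(n)\le 8\sqrt{\beta KLn}+28\,\beta\,(1+\log n)\,\Psi(b)+K.$$
*In addition, $R(n)\le4(K+2)\sqrt{\beta KLn}+K$.*

*Main idea.* A rejected item is blocked by $m$ intervals that are at least as wide. We place a tent function at the mean of the baseline item that is played in its stead. The upper envelope of these tents is 1-Lipschitz, and its area is controlled by the squared widths of the explored items.

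### 4.2 Lower Bounds

**Theorem 3 (Lower bound for each baseline).** *Let $n\ge L\ge4K$, $1\le m\le K$ and $b\in[1/3,2/3]^K$. There is a partition matroid with $L$ items and rank $K$ on which every $\delta$-conservative policy with $\delta\le\alpha$ has*
$$R(n)\ge c\big(\sqrt{KLn}+\Psi(b)\big)$$
*on some Bernoulli instance with baseline means $b$.*

*Main idea.* A near-optimal function in the definition of $\Phi$ yields disjoint windows around groups of baseline means. We hide good items in each window. The policy can test only $m$ bad items per window in one step.

Since $1/n\le\alpha$, Theorems 1–3 give, under the same assumptions,
$$c\big(\sqrt{KLn}+\Psi(b)\big)\ \le\ \max_M R^*_m(n)\ \le\ C\log^2 n\,\big(\sqrt{KLn}+\Psi(b)\big). \tag{3}$$

On a partition matroid, call an action *slotwise conservative* if, in all but at most $m$ blocks, its item is at least as good as the baseline item of the same block.

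**Theorem 4 (Slotwise policies).** *Let $n\ge L\ge4K$. There is a partition matroid, depending only on $K$ and $L$, such that the following holds for every $b\in[1/3,2/3]^K$. If, on every instance, all actions of a policy are slotwise conservative with probability at least $1-\alpha$, then*
$$R(n)\ge cK\sqrt{Ln/m}$$
*on some instance. This applies to both variants of I-UCB when $m=1$ and $n\ge2L$.*

*Main idea.* All blocks now share a single budget of $m$ tests, however far apart their means are.

### 4.3 A Dichotomy for Every Matroid

For a baseline mean $\tau$, let $B^=_\tau$ and $B^>_\tau$ be the sets of baseline items with mean equal to $\tau$ and above $\tau$. Define
$$\nu_\tau=|B_\tau^=|-\big[r(N\cup B^>_\tau\cup B^=_\tau)-r(N\cup B^>_\tau)\big],\qquad \nu=\max_\tau\nu_\tau .$$
To compute $\nu$, run the greedy algorithm on $N$ first and then on $B_0$ by decreasing mean. Then $\nu$ is the largest number of discarded baseline items that share one mean. If $N$ spans the matroid, $\nu$ is the largest multiplicity in $b$.

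**Theorem 5 (Dichotomy).** *Fix $M$ and $B_0$ with $N\ne\emptyset$, $b\in(0,1)^K$ and $1\le m\le K$. As $n\to\infty$, we have $R^*_K(n)=\Theta(\sqrt n)$ and*
$$R^*_m(n)=\begin{cases}R^*_K(n)+O\big((n\log n)^{1/3}\big)&\text{if }\nu\le m,\\[2pt] \Theta\big(\sqrt{n\log n}\big)&\text{if }\nu>m.\end{cases}$$
*The implied constants depend on $M$, $B_0$ and $b$. In particular, $R^*_m(n)/R^*_K(n)\to1$ if and only if $\nu\le m$.*

*Main idea.* Every action with regret below $\gamma$ has at most $\nu$ violations. If $\nu\le m$, we can therefore follow any unconstrained policy and interleave only its clearly bad actions. If $\nu>m$, there are two nearby instances such that every optimal action of the first is forbidden in the second.

### 4.4 Discussion

We note three consequences. First, the results show how far the gap-free bound of [7] can be improved. Distinct baseline means give $\nu\le1$. For large $n$, the bound $O(K\sqrt{KLn\log n})$ can then be replaced by $O(\sqrt{KLn})$ on every matroid, even at $\alpha=1/K$. This covers almost every $b$.

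Second, a better analysis of I-UCB cannot give this improvement. By Theorem 4, the algorithm itself loses a factor of order $\sqrt K$. The same theorem shows what an operator pays for insisting on comparisons within each block.

Third, knowing $b$ and assuming independent weights change the rate in (3) by at most logarithmic factors. Some logarithmic factor in its upper bound is necessary, by the second case of Theorem 5.

## 5 Examples

We evaluate $\Psi$ for two families of baselines.

### 5.1 Repeated Means

Let the distinct baseline means have multiplicities $k_1,k_2,\dots$, and let $\chi=\sum_jk_j^2/K^2$. This is the probability that two baseline items drawn independently at random have the same mean. For $n\ge4L/(m\gamma^2)$,
$$\Psi(b)=\sqrt{KLn}\,\sqrt{\chi/\alpha}. \tag{4}$$

To see this, let $y=2\sqrt{L/(mn\chi K^2)}$ and center an interval of length $k_jy\le\gamma$ at the $j$-th mean. These intervals have disjoint interiors. The density $1/(Ky)$ on their union gives $\Psi\le ny\chi K^2/4+L/(my)$, which equals the right side of (4). Tents of height $k_jy/2$ on the same intervals have total area $L/(mn)$, and Lemma 3 gives the matching bound $\Psi\ge ny\chi K^2/2$.

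So for large $n$, the price of conservatism in (3) is the factor $\sqrt{1+\chi/\alpha}$, up to logarithms. A fully tied baseline has $\Psi=K\sqrt{Ln/m}$, the largest value that Lemma 3 allows. The synthetic experiment in [7] uses such a baseline.

### 5.2 Separated Means

Suppose that the means are distinct. Spreading each over an interval of length $\min\{\gamma,\sqrt{L/(mKn)}\}$ gives, for all $n$,
$$\Psi(b)\le2\sqrt{KLn/m}+\frac{L}{m\gamma}.$$
The extra cost is thus additive, and it depends on $n$ only through logarithms.

This term is unavoidable. Let the means be evenly spaced in $[1/3,2/3]$ with spacing $\gamma$. For $n\le L/(mK^2\gamma^2)$, one tent of height $\sqrt{L/(mn)}\ge K\gamma$ at their midpoint gives $\Psi\ge\frac12K\sqrt{Ln/m}$. Since (2) is nondecreasing in the real parameter $n$, we get $\Psi\ge L/(2m\gamma)$ for larger $n$. The rate in (3) is therefore
$$\sqrt{KLn}+\min\Big\{K\sqrt{Ln/m},\ \frac L{m\gamma}\Big\}.$$
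For small $\alpha$, it first follows the curve of a fully tied baseline, then levels off, and finally joins the unconstrained curve.

## 6 Related Work

Kveton et al. [8] introduced matroid bandits and used partition matroids for lower bounds. Katariya et al. [7] introduced the constraint that we study. Our comparisons refer to the 2018 arXiv version of their paper.

The closest later work is Takemura's [11]. His meta-algorithm, Greedy on Confidence Widths, is minimax optimal up to logarithms for contextual conservative interleaving bandits. We do not claim the rate for the worst baseline as new. Our contributions are the rate for each baseline and the criterion for conservatism to be free. To our knowledge, neither was known.

Wu et al. [13] prove upper and lower bounds under a cumulative reward constraint, and Yang et al. [14] reduce that problem to unconstrained learning. Hu et al. [6] protect a randomized baseline cumulatively and in expectation in semi-bandits. These constraints permit occasional poor actions. Hou et al. [5] constrain every action of a semi-bandit, but through its variance.

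Our proofs use several classical ideas. Lemma 6 adapts the hidden-arm argument of Auer et al. [2], and Lemma 7 is a covering argument of Vitali–Whitney type. The information inequalities that we use can be found in [9].

## 7 Conclusions

The cost of the conservative constraint comes from ties and near-ties among the baseline means. On the worst matroid it is given by the transport problem (2), up to logarithms. On a fixed matroid it is asymptotically negligible exactly when $\nu\le m$.

Three questions remain open. First, the two sides of (3) differ by a factor of order $\log^2n$. Second, the matroid in Theorem 3 depends on $b$, $m$ and $n$, and we do not determine the finite-horizon rate for each fixed matroid. Third, our proof that the ratio in Theorem 5 tends to $1$ uses independent weights, and we do not know whether this assumption can be dropped.

## A Appendix

### A.1 Thresholds and Duality

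**Proof of Lemma 2.** Let $k$ be the maximum. Taking $\tau=0$ shows that $k\ge0$. At a maximizing $\tau$, any bijection matches at least $k$ items of $B_0\cap E_\tau$ to items outside $E_\tau$. So $V(A)\ge k$.

Conversely, sort the means in $A$ as $x_1\ge\dots\ge x_K$ and those in $B_0$ as $y_1\ge\dots\ge y_K$. For $i\le K-k$, the threshold $\tau=y_{i+k}$ gives $|A\cap E_\tau|\ge i$, so $x_i\ge y_{i+k}$. Matching these pairs shows that $V(A)\le k$.

Finally, raising $\tau$ to the least baseline mean that is at least $\tau$ cannot decrease the deficit. Such a mean exists when the deficit is positive. ∎

**Proof of Lemma 3.** Monotonicity is immediate, and concavity follows by taking convex combinations of functions. A nonnegative 1-Lipschitz $h$ satisfies
$$\int h\ge(\sup h)^2. \tag{5}$$
Together with a single tent at a baseline mean, this gives $\sqrt s\le\Phi(s)\le K\sqrt s$.

Let $\phi=\Phi/K$ and $s>0$. It remains to prove that $\phi(s)=\inf_p\{W_1(\mu_b,p)+s\|p\|_\infty\}$. By Kantorovich–Rubinstein duality [12], $W_1(\mu_b,p)$ is the supremum of $F(f,p)=\int f\,d\mu_b-\int fp$ over 1-Lipschitz $f$. Hence every admissible $h$ has $\int h\,d\mu_b\le W_1(\mu_b,p)+s\|p\|_\infty$, which is one inequality.

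For the other, $\phi$ is concave and unbounded, so it has a supergradient $\lambda>0$ at $s$. Every integrable nonnegative 1-Lipschitz $h$ then satisfies
$$\int h\,d\mu_b-\lambda\int h\le\phi(s)-\lambda s. \tag{6}$$
Let $J=[-1/\lambda,1+1/\lambda]$, and let $\mathcal D$ be the set of densities on $J$ that are bounded by $\lambda$. It is convex and weakly compact in $L^2(J)$. With the uniform norm on $f$, the map $F$ is affine and continuous in each argument. The minimax theorem [10] therefore gives
$$\min_{p\in\mathcal D}W_1(\mu_b,p)=\sup_f\min_{p\in\mathcal D}F(f,p).$$

Fix $f$. Choose a level $z$ and a set $\Gamma\subset J$ of measure $1/\lambda$ such that $f\ge z$ on $\Gamma$ and $f\le z$ on $J\setminus\Gamma$. With $p=\lambda\mathbf 1_\Gamma$ and $g=(f-z)_+$,
$$F(f,p)\le\int g\,d\mu_b-\lambda\int_Jg.$$
On $J$, the function $g$ is 1-Lipschitz and is positive only on $\Gamma$. Hence $g(b(a))\le1/(2\lambda)$ for all $a$. So $h(y)=\max_a\big(g(b(a))-|y-b(a)|\big)_+$ vanishes outside $J$. It is at most $g$ on $J$ and equals $g$ at the baseline means. By (6), $F(f,p)\le\phi(s)-\lambda s$.

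Thus some $p\in\mathcal D$ has $W_1(\mu_b,p)+s\|p\|_\infty\le\phi(s)$. ∎

### A.2 Upper Bound

**Lemma 4.** *Let $B_0\subseteq S\subseteq E$, let $v\ge\bar w$ on $B_0$, and let $A=\mathrm{MaxBasis}(S,v)$. Then*
$$V(A)\le\max_\tau\big|\{e\in S\setminus B_0:\bar w(e)<\tau\le v(e)\}\big|.$$

*Proof.* Fix $\tau$ and let $Z=\{e\in S:\bar w(e)<\tau\le v(e)\}$. By the greedy property,
$$|A\cap E_\tau|+|Z|\ge|A\cap\{v\ge\tau\}|\ge|B_0\cap\{v\ge\tau\}|=|B_0\cap E_\tau|+|B_0\cap Z|.$$
So the deficit at $\tau$ is at most $|Z\setminus B_0|$. Apply Lemma 2. ∎

Let $\mathcal E$ be the event that $\bar w(e)\in I_t(e)$ for all $e$ and all $t\le n$. Hoeffding's inequality and a union bound over items and sample sizes give $\mathbb P(\mathcal E^c)\le2Ln\exp(-\beta)=1/n$.

**Proof of Theorem 1.** On $\mathcal E$, we have $v_t\ge\bar w$ on $B_0$ and $v_t\le\bar w$ on $Y_t$. So any item counted in Lemma 4 belongs to $X_t$, and its interval contains $\tau$. By construction there are at most $m$ such items. ∎

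**Lemma 5.** *Let $H_t=\sum_{e\in A_t}d_t(e)$ and $Q_t=\sum_{e\in A_t}d_t(e)^2$. On $\mathcal E$,*
$$\Delta(A_t)\le2H_t+\min\{\Phi(7Q_t/m),\,KH_t\}.$$

*Proof.* We drop the index $t$. Between the two greedy calls, each item of $D\setminus Y$ keeps its weight and can only lose predecessors. Hence $D\setminus Y\subseteq A$. In particular, $X\subseteq A$ and $D\setminus A\subseteq Y$. Also $A\setminus D\subseteq B_0$.

Take $\sigma:A\setminus D\to D\setminus A$ from Lemma 1. By optimism,
$$\Delta(A)\le u(D)-\bar w(A)\le H+\sum_{a\in A\setminus D}\big(u(\sigma(a))-u(a)\big).$$
Fix $a\in A\setminus D$ and let $e=\sigma(a)$. Since $A$ maximizes $v$, we have $u(a)=v(a)\ge v(e)=\ell(e)$. Thus $u(e)-u(a)\le d(e)$.

Call $a$ *delayed* if $u(e)>u(a)$ and $d(e)>d(a)$, and in that case put $g_a=d(e)$. An item that is not delayed contributes at most $d(a)$. Therefore
$$\Delta(A)\le2H+\sum_{a\text{ delayed}}g_a .$$

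Let $a$ be delayed. Since $e$ was rejected, there are $m$ items $x\in X$ with $d(x)\ge g_a$ and $I(x)\cap I(e)\ne\emptyset$. In particular $g_a\le H$, which gives the bound $KH$.

Moreover, $u(a)\in I(e)$ and $|b(a)-u(a)|\le d(a)<g_a$. So $b(a)$ is within $2g_a$ of each of these $m$ intervals $I(x)$. Let $J(x)$ be the interval of length $7d(x)$ with the same center as $I(x)$. Then each of these $m$ intervals $J(x)$ contains $[b(a)-g_a,\,b(a)+g_a]$. Consequently,
$$h(y):=\max_{a\text{ delayed}}\big(g_a-|y-b(a)|\big)_+\ \le\ \frac1m\sum_{x\in X}d(x)\,\mathbf 1\{y\in J(x)\},$$
where an empty maximum is zero. The function $h$ is 1-Lipschitz, $h(b(a))\ge g_a$, and $\int h\le7Q/m$. Hence $\sum_ag_a\le\Phi(7Q/m)$. ∎

**Proof of Theorem 2.** At its $j$-th play, an item has squared width at most $4\beta/j$. There are $Kn$ plays of $L$ items in total, so
$$\sum_tH_t\le4\sqrt{\beta KLn},\qquad\sum_tQ_t\le4\beta L(1+\log n).$$
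Let $\Lambda=28\beta(1+\log n)\ge1$. Jensen's inequality, concavity and $\Phi(0)=0$ give
$$\sum_t\Phi(7Q_t/m)\le n\,\Phi\big(\Lambda L/(mn)\big)\le\Lambda\Psi(b).$$
Both bounds follow by summing Lemma 5 over $t$. The event $\mathcal E^c$ contributes at most $K$. ∎

### A.3 Lower Bounds

We use partition matroids with one block for each $a\in B_0$. An action takes one item from each block, so the regret is a sum of nonnegative block regrets. All weights are independent Bernoulli variables.

A *group* is a set $G\subseteq B_0$ with a radius $0<\eta\le1/40$, an integer $q\ge2$, and centers $c_a\in[1/3,2/3]$ satisfying $|b(a)-c_a|\le\eta$ for $a\in G$. The block of each $a\in G$ contains $a$ and $q$ *candidates*, and has a label $\theta_a\in\{0,\dots,q\}$. If $\theta_a\ne0$, candidate $\theta_a$ has mean $c_a+2\eta$. All other candidates are *bad* and have mean $c_a-2\eta$.

A construction consists of disjoint groups. Blocks outside the groups have no candidates. We pad the ground set to size $L$ by adding items of mean zero to one block. Under the prior, the labels are independent. Each is $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,q\}$.

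**Lemma 6.** *Suppose that on every instance of the construction, the expected number of plays of bad candidates of $G$ is at most $zn$. If $|G|q\ge3000\,\eta^2zn$, then the prior average of the regret in the blocks of $G$ is at least $n|G|\eta/8$.*

*Proof.* Let $\mathbb P_{a,i}$ be the joint law of the history and the other labels, given $\theta_a=i$. Let $T_{a,i}$ count the plays of candidate $i$ in block $a$. All candidates in that block are bad when $\theta_a=0$, which has probability $1/2$. Therefore
$$\sum_{a\in G}\sum_{i=1}^q\mathbb E_{a,0}T_{a,i}\le2zn.$$

The candidate means lie in $[1/4,3/4]$, and the Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. The chain rule, including the free initial sample, gives
$$\mathrm{KL}(\mathbb P_{a,0},\mathbb P_{a,i})\le86\,\eta^2\,(1+\mathbb E_{a,0}T_{a,i}).$$
The average over the $|G|q$ pairs $(a,i)$ is at most $86/1600+172/3000<1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

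The average of $\mathbb E_{a,0}T_{a,i}$ is at most $n/q\le n/2$. So the average of $\mathbb E_{a,i}T_{a,i}$ is at most $3n/4$. When $\theta_a=i\ne0$, every step that omits candidate $i$ costs at least $\eta$ in block $a$. The average regret is thus at least $|G|\cdot\frac12\cdot\eta\cdot\frac n4$. ∎

**Lemma 7.** *Let $h\ge0$ be 1-Lipschitz. There are disjoint nonempty sets $G_j\subseteq B_0$, centers $c_j\in b(G_j)$ and radii $\eta_j=h(c_j)/8>0$ such that $|b(a)-c_j|\le\eta_j$ for $a\in G_j$, the windows $\mathcal W_j=[c_j-2\eta_j,c_j+2\eta_j]$ are disjoint, and*
$$\sum_j\eta_j^2\le\frac1{24}\int h,\qquad\sum_j|G_j|\eta_j\ge\frac1{64}\sum_{a\in B_0}h(b(a)).$$

*Proof.* While some unassigned $a$ has $h(b(a))>0$, choose one with the largest value. Make $b(a)$ a center with radius $h(b(a))/8$, and assign to it all unassigned items within that radius. The resulting sets satisfy $\sum_j|G_j|\eta_j\ge\frac18\sum_ah(b(a))$. The distance between any two centers exceeds both of their radii.

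Number the centers from left to right. Suppose that $\mathcal W_i$ meets $\mathcal W_j$, where $i\neq j$ and $\eta_i\ge\eta_j$. Then $|c_i-c_j|\le4\eta_i$, so $h\ge4\eta_i$ on the segment between them. Consecutive centers on this segment are therefore more than $\eta_i/2$ apart, and $|i-j|<8$.

Keep the residue class of indices modulo $8$ with the largest $\sum|G_j|\eta_j$. Its windows are disjoint, and the second inequality holds. The first holds because $h\ge6\eta_j$ on $\mathcal W_j$, which has length $4\eta_j$. ∎

**Proof of Theorem 3.** We give one construction for each term, and use the one whose term is larger.

*The term $\sqrt{KLn}$.* Let every group be a singleton, with $c_a=b(a)$, $q=\lfloor L/K\rfloor-1\ge L/(2K)$ and $\eta=\sqrt{q/(3000n)}\le1/40$. Lemma 6 applies with $z=1$. The average regret is at least $nK\eta/8\ge\frac18\sqrt{KLn/6000}$.

*The term $\Psi(b)$.* Let $s=L/(1000mn)$. By Lemma 3 and concavity, $n\Phi(s)\ge\Psi(b)/1000$. Choose $h$ admissible for $\Phi(s)$ with $\sum_ah(b(a))\ge\Phi(s)/2$, and apply Lemma 7. By (5), $\eta_j\le\sqrt s/8\le1/40$. Make $G_j$ a group with common center $c_j$, radius $\eta_j$ and
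$$q_j=1+\big\lceil6000\,\eta_j^2mn/|G_j|\big\rceil .$$
Before padding, the number of items is at most $3K+6000\,mn\,s/24=3K+L/4\le L$.

Fix $j$ and let $\tau=c_j-\eta_j>0$. In a block of another group $G_i$, all nonzero means lie in $\mathcal W_i$, which is entirely on one side of $\tau$. In a block outside the groups, only the baseline item has a nonzero mean. In a block of $G_j$, the baseline item is in $E_\tau$ and the bad candidates are not.

So no block contributes negatively to $|B_0\cap E_\tau|-|A\cap E_\tau|$, and each bad candidate of $G_j$ in $A$ contributes $1$. By Lemma 2, an action with $V(A)\le m$ contains at most $m$ such candidates. Their expected number of plays is thus at most $mn+\delta Kn\le2mn$.

Lemma 6 now applies to every group with $z=2m$. The average regret is at least
$$\frac n8\sum_j|G_j|\eta_j\ \ge\ \frac{n\Phi(s)}{1024}\ \ge\ \frac{\Psi(b)}{1024\cdot1000}.$$
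In both constructions, some instance has regret at least the prior average. ∎

**Proof of Theorem 4.** Use the single group $G=B_0$ with $c_a=b(a)$, $q=\lfloor L/K\rfloor-1$ and $\eta=\sqrt{Kq/(6000mn)}\le1/40$. A slotwise conservative action contains at most $m$ bad candidates. So Lemma 6 applies with $z=2m$, and gives regret at least $\frac K8\sqrt{Ln/(12000m)}$.

On a partition matroid, I-UCB builds its trusted set block by block. It replaces a baseline item $a$ only by an item whose lower confidence bound is at least $b(a)$ in I-UCB1, or at least the upper confidence bound of $a$ in I-UCB2. Each action differs from this set in at most one block. So all its actions are slotwise conservative whenever its confidence intervals hold. By Lemma 2 of [7], these fail with probability at most $2L/(Kn)$, which is at most $1/K$ for $n\ge2L$. ∎

### A.4 The Dichotomy

**Lemma 8.** *Let $b\in(0,1)^K$. If $\Delta(A)<\gamma$, then $V(A)\le\nu$.*

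*Proof.* Fix a baseline mean $\tau$. The integrand in (1) is a nonnegative integer, so it vanishes at some $x\in(\tau,\tau+\gamma)$ and at some $y\in(\tau-\gamma,\tau)$. Since $B^>_\tau\subseteq E_x$,
$$|A\cap E_x|=r(E_x)\ge|B^>_\tau|.$$
Let $S=E_y\setminus B^=_\tau$, so that $S\subseteq N\cup B^>_\tau$. By submodularity of $r$,
$$|A\cap B^=_\tau|=r(S\cup B^=_\tau)-|A\cap S|\ge r(S\cup B^=_\tau)-r(S)\ge|B^=_\tau|-\nu_\tau .$$
The sets $E_x$ and $B_\tau^=$ are disjoint subsets of $E_\tau$. Hence $|A\cap E_\tau|\ge|B_0\cap E_\tau|-\nu_\tau$. Since $\nu\ge0$, Lemma 2 completes the proof. ∎

**Proof of Theorem 5.** Throughout, $n$ is sufficiently large.

*The unconstrained regret.* Audibert et al. [1] give a semi-bandit policy with regret $O(\sqrt{KLn})$ for any family of $K$-subsets of $L$ items with weights in $[0,1]$.

For the lower bound, fix $e\in N$, and let $\tau$ be the least baseline mean on the unique circuit in $B_0+e$. Give $e$ a Bernoulli weight with mean $\tau\pm n^{-1/2}$, and give the rest of $N$ weight zero. Under the plus sign, every basis without $e$ has regret at least $n^{-1/2}$. Under the minus sign, every basis with $e$ does, because it omits a baseline item of the circuit.

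Let $\mathcal F$ be the event that $e$ is played at most $n/2$ times. The two laws of the history have divergence $O(1)$. The Bretagnolle–Huber inequality $\mathbb P^+(\mathcal F)+\mathbb P^-(\mathcal F^c)\ge\frac12\exp(-\mathrm{KL})$ gives $R^*_K(n)=\Omega(\sqrt n)$.

*The case $\nu\le m$.* Clearly $R_m^*(n)\ge R_K^*(n)$. Let $\Pi$ be an unconstrained policy with worst-case regret at most $R^*_K(n)+1$. We convert it to a conservative policy. Put
$$n_0=\lceil(n\log n)^{1/3}\rceil,\qquad\varepsilon=\sqrt{\log(2Ln)/(2n_0)},$$
and take $n$ so large that $2K\varepsilon\le\gamma/4$ and $Ln_0\le n$.

In the first phase, for each item $e$, play $n_0$ times a basis that contains $e$ and differs from $B_0$ in at most one item. These actions have $V\le1$. Let $\hat w(e)$ be the average of these $n_0$ observations. With probability at least $1-1/n$, we have $\|\hat w-\bar w\|_\infty\le\varepsilon$. Assume this event.

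Let $B=\mathrm{MaxBasis}(E,v)$, where $v=\hat w+\varepsilon$ on $B_0$ and $v=\hat w-\varepsilon$ on $N$. Then $\Delta(B)\le4K\varepsilon$, and $V(B)=0$ by Lemma 4. Let $\hat\Delta$ be the regret computed from $\hat w$, so that $|\hat\Delta-\Delta|\le2K\varepsilon\le\gamma/4$.

In the second phase, start $\Pi$, and serve each action $A$ that it requests as follows.

- If $\hat\Delta(A)\le\gamma/2$, play $A$ and return the observed weights. Here $\Delta(A)<\gamma$, so $V(A)\le m$ by Lemma 8.
- Otherwise $\Delta(A)\ge\gamma/4$. Take $\sigma:B\setminus A\to A\setminus B$ from Lemma 1. Play $B$, and then play $B-e+\sigma(e)$ for each $e\in B\setminus A$. For each item of $A$, return its first observation in these steps. Each of these actions differs from $B$ in at most one item, so it has $V\le1$.

The total regret of the steps in the second case is
$$\Delta(A)+|B\setminus A|\,\Delta(B)\le(1+16K^2\varepsilon/\gamma)\,\Delta(A).$$

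Because the coordinates are independent, the returned weights have the law of a fresh observation of $A$ in both cases. Conditionally on the first phase, the requests of $\Pi$ are therefore distributed as in an ordinary run. Each request takes at least one step, and stopping after $n$ real steps only removes nonnegative terms from the regret. The resulting policy is $(1/n)$-conservative, and its regret is at most
$$KLn_0+(1+16K^2\varepsilon/\gamma)(R^*_K(n)+1)+K=R_K^*(n)+O\big((n\log n)^{1/3}\big).$$

*The case $\nu>m$.* Theorem 1 and the second bound of Theorem 2 give $R^*_m(n)=O(\sqrt{n\log n})$.

For the lower bound, choose $\tau$ with $\nu_\tau>m$, and let $0<\varepsilon<\gamma/2$. In the instances $P^\pm$, all items of $N$ are Bernoulli with mean $\tau\pm\varepsilon$, and the baseline items are Bernoulli with means $b$.

Under $P^+$, distinct means differ by at least $\varepsilon$. The integrand in (1) is constant on each interval $(x,y]$ between consecutive means, and is zero outside these intervals. So every suboptimal basis has regret at least $\varepsilon$. For an optimal basis $A$, the integrand vanishes at $\tau+\varepsilon$ and at $\tau$. Subtracting these two identities gives
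$$|A\cap B^=_\tau|=r(N\cup B^>_\tau\cup B^=_\tau)-r(N\cup B^>_\tau)=|B_\tau^=|-\nu_\tau .$$
Under $P^-$ we have $E_\tau=B^>_\tau\cup B^=_\tau$, so this same basis has $V(A)\ge\nu_\tau>m$.

Let $\mathcal F$ be the event that the policy ever plays a basis that is optimal under $P^+$. A $(1/n)$-conservative policy has $\mathbb P^-(\mathcal F)\le1/n$. By data processing and the inequality $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$,
$$\mathbb P^+(\mathcal F)\log n-\log2\ \le\ \mathrm{KL}(\mathbb P^+,\mathbb P^-)\ \le\ L(n+1)\,\mathrm{kl}(\tau+\varepsilon,\tau-\varepsilon)=O(n\varepsilon^2).$$
Take $\varepsilon$ to be a sufficiently small multiple of $\sqrt{\log n/n}$. Then $\mathbb P^+(\mathcal F)\le1/2$, and the regret under $P^+$ is at least $n\varepsilon/2=\Omega(\sqrt{n\log n})$. ∎
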